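# THE WORST-CASE NUMBER OF VERTICES IN AN OUTER APPROXIMATION METHOD AND THE SIZE OF DELAUNAY TRIANGULATIONS OF GIVEN SPREAD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** An outer approximation method for dc programming stores every vertex of a polytope that it refines by cuts. We consider the method of Yamada, Tokushige, Tanaka and Tanino with $n$ variables and tolerance $\tau$, on instances whose radii, Lipschitz constant and initial number of facets are bounded. For fixed $n$ and $\tau\to0$, we show that the worst-case number of vertices is $\tau^{-n^2/8+O(n^{15/8})}$. We also show that the largest Delaunay triangulation of a set in general position in $\mathbb R^d$ with spread at most $\Delta$ has size $\Delta^{d^2/4+O(d^{15/8})}$ as $\Delta\to\infty$. Both exponents are thus determined to leading order in the dimension. Each is half of what the Upper Bound Theorem gives.

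**KEYWORDS:** Dc programming; Outer approximation method; Vertex set; Delaunay triangulation; Spread.

## 1. INTRODUCTION

Outer approximation methods for dc (difference of convex) programming enclose a convex set in a polytope, minimize a concave function over its vertices, and cut off the minimizer. Such a method was given by Tuy [17] and refined by Yamada, Tokushige, Tanaka and Tanino [18]. Its cost is governed by the vertex sets. With eight variables, the experiments in [18] used about 243 iterations on average and ended with about 540,000 vertices.

Existing complexity bounds count cuts; see Kamenev [9], Pirani and Ulus [15] and Pirani [14]. With $n$ variables and tolerance $\tau$, packing arguments in the manner of Dudley [4] give about $\tau^{-n/2}$ cuts. McMullen's Upper Bound Theorem [13] then allows $\tau^{-n^2/4+O(n)}$ vertices. Arya, Arya, da Fonseca and Mount [2] proved that approximating polytopes with only $O(\tau^{-n/2})$ faces exist, but a cutting method need not find them.

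The same question occurs in discrete geometry. If the cuts are tangent to a paraboloid, the vertices correspond to the Delaunay simplices of the contact points. The *spread* of a finite set is the ratio of its largest distance to its smallest. Erickson [5, 6] proved that the worst-case size of a Delaunay triangulation in $\mathbb R^3$ with spread $\Delta$ is $\Theta(\Delta^3)$, and he conjectured $O(\Delta^d)$ in $\mathbb R^d$. For large $d$ we know of no published upper bound that improves the leading term in $O(\Delta^{d\lceil d/2\rceil})$, which comes from the Upper Bound Theorem.

We show that the true exponents are $(1/8+o(1))n^2$ and $(1/4+o(1))d^2$. The main contribution is the upper bound, which makes no assumption on the precision of the data.

The idea is to locate a vertex by repeatedly shortening a list of candidates for its active constraints. A separated list of $\Delta^s$ vectors in $\mathbb R^r$ spans about $s$ directions robustly. A functional that is small on the list therefore lies near a subspace of dimension about $r-s$. Applying the Upper Bound Theorem in that subspace shortens the list by a factor $K$ with only $K^{(r-s)/2}$ cases, and $\int_0^r\frac{r-s}{2}\,ds=r^2/4$. The difficulty is to find the subspace accurately enough without creating too many further cases.

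Section 2 recalls the algorithm and states the results. Section 3 gives three lemmas on submatrices, and Section 4 uses them to prove a general counting theorem. Sections 5 and 6 derive the upper and lower bounds.

We write $V(P)$ for the vertex set of a polytope $P$, $|U|$ for the cardinality of $U$, and $\|\cdot\|$ for the Euclidean norm. A set is *$\delta$-separated* if its points are at mutual distance at least $\delta$. The symbols $C_0,C_1$ denote absolute constants, which may differ between statements.

## 2. THE ALGORITHM AND THE MAIN THEOREMS

As in [18], the problem is
$$\text{(DC)}\qquad\text{minimize } f(x)-g(x)\quad\text{subject to } x\in X:=\{x\in\mathbb R^n: h_j(x)\le0,\ j=1,\dots,m\}.$$
Here $f,g,h_j$ are convex and continuously differentiable, $X$ is compact, and some point satisfies all constraints strictly. Let $\tilde t$ be the maximum of $f$ on a polytope containing $X$, and put
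$$\phi(x,t):=\max\{h_1(x),\dots,h_m(x),f(x)-t\},\qquad D:=\{(x,t):\phi(x,t)\le0,\ t\le\tilde t\}.$$

**Algorithm IOA** [18]

**Step 0:** Choose a polytope $P_1$ with $D\subset P_1\subset\{t\le\tilde t\}$ and a point $w\in\operatorname{int}D$. Let $\omega$ be the objective value of a feasible point, and let $k=1$.

**Step 1:** Let $y_k=(x_k,t_k)$ minimize $t-g(x)$ over $V(P_k)$.

**Step 2:** Stop if $t_k-g(x_k)-\omega\ge-\tau$ or $\phi(y_k)\le\tau$.

**Step 3:** Let $z_k$ be the boundary point of $D$ on $[w,y_k]$, take $d_k\in\partial\phi(z_k)$, and put $P_{k+1}:=P_k\cap\{y:\langle d_k,y-z_k\rangle\le0\}$. Update $\omega$ if $x_k$ is a better feasible point. Increase $k$ and return to Step 1.

For $B\ge1$, an instance together with its choices in Step 0 is called *$B$-bounded* if the following hold:

- $P_1$ has at most $B$ facets and lies in the ball of radius $B$ about $w$;
- $D$ contains the ball of radius $1/B$ about $w$;
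- $\phi$ is $B$-Lipschitz on $P_1$.

**Theorem 2.1.** (i) *For all $n$ and $B$ there is a constant $C$ such that, on every $B$-bounded instance and for $0<\tau\le1$, Algorithm IOA terminates and*
$$\sum_k|V(P_k)|\le C\,\tau^{-n^2/8-C_0n^{15/8}}.$$

(ii) *For every $n\ge4$ there are $B$ and $c>0$ such that, for every sufficiently small $\tau$, some $B$-bounded instance makes the last polytope have at least*
$$c\,\tau^{-\lfloor(n-2)^2/4\rfloor/2}$$
*vertices.*

Let $T(d,\Delta)$ be the largest number of $d$-simplices in the Delaunay triangulation of a set in general position in $\mathbb R^d$ with spread at most $\Delta$. Let $T_\sigma(d,\Delta)$ be the same maximum over sets of at most $\Delta^\sigma$ points.

**Theorem 2.2.** *Let $d\ge4$ and $0<\sigma\le d$. There are $c,C>0$, independent of $\Delta$, such that for all sufficiently large $\Delta$,*
$$c\,\Delta^{\lfloor(d-2)^2/4\rfloor}\le T(d,\Delta)\le C\,\Delta^{d^2/4+C_0d^{15/8}},$$
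$$c\,\Delta^{\sigma(2d-\sigma)/4-C_0d}\le T_\sigma(d,\Delta)\le C\,\Delta^{\sigma(2d-\sigma)/4+C_0d^{15/8}}.$$

## 3. LARGE SUBMATRICES WITH SMALL ENTRIES

In this section $U$ and $W$ are nonempty finite sets, $0<\varepsilon\le1$, and $\mu$ is the uniform probability measure on $U\times W$. A *rectangle* is a subset of the form $U'\times W'$. Each of its factors has relative size at least $\mu(U'\times W')$.

The first lemma is an instance of dependent random choice [7].

**Lemma 3.1.** *Let $U,W\subset\mathbb R^r$. Suppose that each $\psi\in W$ satisfies $|\langle\psi,p\rangle|\le1$ for at least $\varepsilon|U|$ points $p\in U$. Then $|\langle\psi,p\rangle|\le2r$ on some rectangle $U'\times W'$ with*
$$|U'|\ge\tfrac18(\varepsilon/2)^{2r+1}|U|,\qquad |W'|\ge\tfrac18\varepsilon|W|.$$

*Proof.* Put $N(p):=\{\psi\in W:|\langle\psi,p\rangle|\le1\}$ and $U_0:=\{p:|N(p)|\ge\varepsilon|W|/2\}$. Averaging gives $|U_0|\ge\varepsilon|U|/2$. Choose $p$ uniformly in $U_0$, and then $\psi_0,\dots,\psi_{2r}$ independently and uniformly in $N(p)$.

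Let $U'$ be the set of $q\in U_0$ with $\psi_1,\dots,\psi_{2r}\in N(q)$. Let $W'$ consist of the members of $W$ that are linear combinations of $\psi_1,\dots,\psi_{2r}$ with coefficients in $[-1,1]$. The required inequality holds on $U'\times W'$.

A given tuple $(\psi_1,\dots,\psi_{2r})$ has probability at most $(|U'|/|U_0|)\,(2/(\varepsilon|W|))^{2r}$. Hence the event $|U'|<\frac18(\varepsilon/2)^{2r}|U_0|$ has probability at most $1/8$.

Among any $2r+1$ vectors, choose a basis of their span with maximal volume. By Cramer's rule, every other one of these vectors has coefficients in $[-1,1]$ in this basis. By symmetry, $\psi_0\in W'$ with probability at least $1-r/(2r+1)>1/2$. The event that $\psi_0\in W'$ and $|W'|<\varepsilon|W|/8$ has probability at most $1/4$. Thus both size bounds hold with positive probability. □

The next lemma uses the dyadic decomposition familiar from range searching.

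**Lemma 3.2.** *Let $\alpha_1,\dots,\alpha_m$ and $\beta_1,\dots,\beta_m$ be nonnegative functions on $U$ and $W$, respectively. Put*
$$G:=\{(p,\psi):\alpha_l(p)\beta_l(\psi)\le1\text{ for all }l\},\qquad h:=1+\log_2|U|.$$
*If $S\subset G$ and $\mu(S)\ge\varepsilon$, then some rectangle $R\subset G$ satisfies $\mu(S\cap R)\ge(\varepsilon/h^m)^2$.*

*Proof.* For each $l$, order $U$ by $\alpha_l$. For fixed $\psi$, the points satisfying the $l$th inequality form an initial segment. Write it as a disjoint union of dyadic intervals of distinct lengths.

Give $(p,\psi)\in G$ as its type the list of the lengths of the $m$ intervals containing $p$. There are at most $h^m$ types, so one type carries a part of $S$ of measure at least $\varepsilon/h^m$. Dyadic intervals of equal length are equal or disjoint. The pairs of this type therefore form rectangles $R_b=U_b\times W_b\subset G$, with the $U_b$ pairwise disjoint and the $W_b$ pairwise disjoint.

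The Cauchy–Schwarz inequality gives $\sum_b\mu(R_b)^{1/2}\le1$. Consequently
$$\varepsilon/h^m\le\sum_b\mu(S\cap R_b)\le\max_b\mu(S\cap R_b)^{1/2}.\qquad\square$$

The last lemma is a variant of Lovett's theorem on matrices of low rank [10]. It uses the hyperplane rounding of Rothvoss [16]. Closely related results for nonnegative matrices are due to Hunter, Milojević, Sudakov and Tomon [8].

**Lemma 3.3.** *Let $M:U\times W\to[0,\Lambda]$ have rank at most $r$, and let $M\le1$ on a set $S$ with $\mu(S)\ge\varepsilon$. Then the root mean square of $M$ is at most $23$ on some rectangle $R$ with*
$$\mu(R)\ge\big(\varepsilon/(\Lambda+1)\big)^{20\sqrt{r+1}}.$$

*Proof.* Put $N:=M+1$ and $\eta:=1/(10\sqrt{r+1})$. Choose a nonempty rectangle $R$ that maximizes
$$\Phi(R):=\mu(S\cap R)^{1+\eta}\Big/\int_RN^2\,d\mu .$$
Since $N\ge1$, we have $\mu(R)^\eta\ge\Phi(R)\ge\Phi(U\times W)\ge\varepsilon^2/(\Lambda+1)^2$. This is the size bound.

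Write $\operatorname{av}$ for uniform averages over $R$ or its factors. Regard $N|_R$ as a kernel between the corresponding $L^2$ spaces. Let $\nu_1$ be the sum of its singular values, and let $\nu_2:=(\operatorname{av}N^2)^{1/2}$. Then $\nu_2\le\nu_1\le\sqrt{r+1}\,\nu_2$. It suffices to prove $\nu_2\le23$, so we may assume $\nu_1>4$.

The singular value decomposition gives $N(p,\psi)=\langle u_p,v_\psi\rangle$ with $\operatorname{av}\|u_p\|^2=\operatorname{av}\|v_\psi\|^2=\nu_1$. Let $a_p$ and $b_\psi$ be the norms of
$$\hat u_p:=(u_p,\sqrt{\nu_1},0),\qquad \hat v_\psi:=(v_\psi,0,\sqrt{\nu_1}).$$
The cosine of their angle is $\gamma=N/(ab)>0$, and $\gamma\le2/\nu_1$ on $S\cap R$.

For a standard Gaussian vector $\xi$, let $R'\subset R$ be the rectangle defined by $\langle\xi,\hat u_p\rangle>0>\langle\xi,\hat v_\psi\rangle$. A pair belongs to $R'$ with probability $\frac14(1-\frac2\pi\arcsin\gamma)$. This lies between $\frac14(1-\gamma)$ and $\frac14(1-\frac2\pi\gamma)$.

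Since $\operatorname{av}(a^2b^2)=4\nu_1^2$, Hölder's inequality gives $\operatorname{av}(N^3/(ab))\ge\nu_2^3/(2\nu_1)$. Therefore
$$\mathbb E\,\mu(S\cap R')\ge\frac14\Big(1-\frac2{\nu_1}\Big)\mu(S\cap R),\qquad
\mathbb E\int_{R'}N^2\,d\mu\le\frac14\Big(1-\frac{\nu_2}{\pi\nu_1}\Big)\int_RN^2\,d\mu .$$
By maximality, $\mu(S\cap R')^{1+\eta}\le\Phi(R)\int_{R'}N^2\,d\mu$. Taking expectations and using Jensen's inequality, we obtain
$$1-\frac{\nu_2}{\pi\nu_1}\ge4^{-\eta}\Big(1-\frac2{\nu_1}\Big)^{1+\eta}\ge1-\eta\ln4-\frac4{\nu_1}.$$
As $\eta\le\nu_2/(10\nu_1)$, this gives $(1/\pi-(\ln4)/10)\,\nu_2\le4$. Hence $\nu_2\le23$. □

## 4. PROCEDURE FOR COUNTING THE VERTICES

**Theorem 4.1.** *Let $r\ge2$, $A\ge1$, $\Delta\ge2$ and $0\le\sigma\le r+1$. Let $Q$ be a set of at most $\Delta^\sigma$ points in the unit ball of $\mathbb R^r$ such that*

**(H)** *for $0\le j\le r$, at most $A\Delta^j$ points of $Q$ lie within distance $\Delta^{-2}$ of any given $j$-dimensional linear subspace.*

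*Let $\Psi$ be a set of vectors with $\langle\psi,p\rangle\ge0$ for all $\psi\in\Psi$ and $p\in Q$. Suppose that the zero sets $\{p\in Q:\langle\psi,p\rangle=0\}$ are distinct and have exactly $r-1$ elements each. Then*
$$|\Psi|\le C(r,A)\,\Delta^{\sigma(2r-\sigma)/4+C_0r^{15/8}}.$$

The proof occupies the rest of this section. Since $|\Psi|\le|Q|^r$, we may assume that $r\ge4$ and that $\Delta$ is large in terms of $r$ and $A$. Constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $\Delta\to\infty$ with $r$ and $A$ fixed.

We use the following standard consequence of the Upper Bound Theorem. It is obtained by intersecting with each orthant and triangulating a cross-section; see [12, Chapters 5 and 6].

**(T)** A cone in $\mathbb R^{j+1}$ defined by at most $N$ homogeneous linear inequalities, $N\ge1$, is a union of at most $C(j)N^{j/2}$ cones, each generated by at most $j+1$ vectors.

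### 4.1. Subspaces and lists

**Lemma 4.2.** *If $U\subset Q$ and $|U|\ge\Delta^u$, there is a subspace $E$ with $\dim E\le r-u+1$ such that*
$$\operatorname{dist}(\psi,E)^2\le\frac{2r\Delta^4}{|U|}\sum_{p\in U}\langle\psi,p\rangle^2\qquad\text{for all }\psi\in\mathbb R^r.$$

*Proof.* If $u<1$, take $E=\mathbb R^r$. Otherwise put $j:=\lfloor u\rfloor-1$. Then $|U|>2A\Delta^j$, and so $j<r$ by (H).

Consider the matrix $|U|^{-1}\sum_{p\in U}pp^\top$, with eigenvalues in decreasing order. Suppose its $(j+1)$th eigenvalue were less than $\Delta^{-4}/(2r)$. By Markov's inequality, at least half of $U$ would lie within $\Delta^{-2}$ of the span of the first $j$ eigenvectors, contrary to (H). We may thus take for $E$ the span of the last $r-j-1$ eigenvectors. □

List the zero set of each $\psi$ as $v_1(\psi),\dots,v_{r-1}(\psi)$. We shall repeatedly replace $\Psi$ by a nonempty subset $\Psi'$, and we call $\log_\Delta(|\Psi|/|\Psi'|)$ the *cost* of doing so. In particular, fixing a datum with at most $\Delta^{o(1)}$ possible values costs $o(1)$.

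A *state* consists of the current set $\Psi$, a number $s$, lists $Q_1,\dots,Q_{r-1}\subset Q$, a subspace $E$ and a function $e:\Psi\to(0,\infty)$ such that
$$v_i(\psi)\in Q_i,\qquad|Q_i|\le\Delta^s,\qquad\operatorname{dist}(\psi,E)\le e(\psi).$$
For a state we put
$$n_i(\psi):=|\{p\in Q_i:\langle\psi,p\rangle<3e(\psi)\}|.$$

The next lemma adapts the random sampling method of Clarkson and Shor [3] and Matoušek's shallow cuttings [11].

**Lemma 4.3.** *Consider a state with $s>2$, a number $0<\kappa\le1$ and a set $I$ of indices. Suppose that $n_i(\psi)\le\Delta^{s-\kappa}$ for all $i\notin I$ and $\psi\in\Psi$. At cost at most $\frac\kappa2\dim E+o(1)$, we can shrink $\Psi$ and the lists to obtain a state in which every $i$ satisfies one of the following:*

(a) $|Q_i|\le\Delta^{s-\kappa}$;

(b) *$i\in I$, and there are nonnegative functions $\alpha_l,\beta_l$ with*
$$\langle\psi,p\rangle\le\sum_{l=1}^{r+1}\alpha_l(p)\beta_l(\psi)\le\langle\psi,p\rangle+2e(\psi)\qquad(p\in Q_i,\ \psi\in\Psi).\tag{4.1}$$

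*Proof.* Let $\psi_E$ be the orthogonal projection of $\psi$ onto $E$, and put $y(\psi):=(\psi_E,e(\psi))\in E\times\mathbb R$. For $p\in Q_i$ define the linear form
$$\ell_{i,p}(\zeta,t):=\begin{cases}\langle\zeta,p\rangle+t&\text{if }i\in I,\\ \langle\zeta,p\rangle-2t&\text{if }i\notin I.\end{cases}$$
We have $|\langle\psi-\psi_E,p\rangle|\le e(\psi)$. For $i\in I$, the value $\ell_{i,p}(y(\psi))$ therefore lies between the outer members of (4.1). For $i\notin I$, it is negative only if $\langle\psi,p\rangle<3e(\psi)$, and it is negative for $p=v_i(\psi)$. In particular, at most $r\Delta^{s-\kappa}$ forms are negative at $y(\psi)$.

Sample each form independently with probability $q:=\Delta^{\kappa-s}\le1/2$. Let $K$ be the cone on which all sampled forms are nonnegative. Each $y(\psi)$ lies in $K$ with probability at least $(1-q)^{r/q}\ge4^{-r}$. The expected sample size is at most $r\Delta^\kappa$.

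The forms have only polynomially many sign patterns in $\Delta$. A given set of more than $q^{-1}\ln^2\Delta$ forms is missed by the sample with probability at most $\exp(-\ln^2\Delta)$. By Markov's inequality and a union bound, some sample has the following three properties:

- it has at most $4^{r+1}r\Delta^\kappa$ members;
- $y(\psi)\in K$ for at least a fraction $4^{-r-1}$ of $\Psi$;
- at each point of $K$, at most $\Delta^{s-\kappa}\ln^2\Delta$ forms are negative.

By (T), at the stated cost we may assume that all $y(\psi)$ lie in one cone generated by $g_1,\dots,g_{r+1}\in K$, with repetitions allowed. Write $y(\psi)=\sum_l\beta_l(\psi)g_l$ with $\beta_l\ge0$.

Call $p\in Q_i$ exceptional if $\ell_{i,p}(g_l)<0$ for some $l$. Divide the exceptional points of $Q_i$ into $\Delta^{o(1)}$ groups of size at most $\Delta^{s-\kappa}$, and let the other points form one more group. At cost $o(1)$, fix for each $i$ the group containing $v_i(\psi)$, and take it as the new $Q_i$.

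An exceptional group satisfies (a). For the remaining group we have $\ell_{i,v_i(\psi)}(y(\psi))\ge0$, which forces $i\in I$. Then (4.1) holds with $\alpha_l(p):=\ell_{i,p}(g_l)$. □

### 4.2. The procedure

Put $\theta:=r^{-1/8}$, so that $\theta^{-2}\sqrt r=\theta^2r$ and $1/\theta\le\theta r$. In the procedure below, the lists only shrink, and neither $s$ nor $e(\psi)$ ever increases. We also maintain
$$\dim E\le r-s+C_1\theta r+b,\tag{4.2}$$
where $b$ counts the executions of Step 3-3 so far and $C_1$ is a sufficiently large absolute constant.

**Procedure R**

**Step 0:** Put $s:=\sigma$, $Q_i:=Q$, $E:=\{0\}$ and $e(\psi):=\|\psi\|+1$.

**Step 1:** If $s\le2$, stop. If every list has fewer than $\Delta^{s-\theta}$ points, decrease $s$ by $\theta$ and repeat Step 1.

Otherwise, let $\lambda(\psi)$ be the least number such that some list contains at least $\Delta^{s-\theta}$ points with $\langle\psi,p\rangle\le\lambda(\psi)$. Since $\psi$ has only $r-1$ zeros, $\lambda(\psi)>0$. By minimality,
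$$|\{p\in Q_i:\langle\psi,p\rangle<\lambda(\psi)\}|<\Delta^{s-\theta}\quad\text{for all }i.\tag{4.3}$$
We keep $\lambda$ fixed until the next return to Step 1. At cost at most $\theta+o(1)$ we now arrange that
$$e(\psi)\le\Delta^3\lambda(\psi)\quad\text{for all }\psi\in\Psi.\tag{4.4}$$

If at least half of $\Psi$ satisfies (4.4), keep those vectors. If not, keep the others, and fix a list $Q_i$ that attains the definition of $\lambda(\psi)$. Apply Lemma 3.1 to $Q_i$ and the vectors $\psi/\lambda(\psi)$, with $\varepsilon=\Delta^{-\theta}$. It gives a set $U$ with $|U|\ge\Delta^{s-O(\theta r)}$ on which $\langle\psi,p\rangle\le2r\lambda(\psi)$ for all remaining $\psi$. Take the new $E$ from Lemma 4.2 and lower $e$ to $\Delta^3\lambda$. Then (4.2) and (4.4) hold.

**Step 2:** At cost $o(1)$, make the set
$$I:=\{i:n_i(\psi)>\Delta^{s-\theta^2}\}$$
independent of $\psi$. If $I\ne\emptyset$, then (4.3) shows that $3e(\psi)>\lambda(\psi)$ for all $\psi$.

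Apply Lemma 4.3 with $\kappa=\theta^2$. Let $J\subset I$ be the set of indices for which still $|Q_i|>\Delta^{s-\theta^2}$. These indices satisfy (4.1).

Call a pair $(p,\psi)$ *marked* if $\langle\psi,p\rangle\le\Delta^{-3}\lambda(\psi)$. Call $i\in J$ *dense* if at least $\Delta^{s-\theta^{-2}}$ points of $Q_i$ form a marked pair with $\psi$. At cost $o(1)$, make the set of dense indices independent of $\psi$.

**Step 3:** Perform the first applicable case below, and return to Step 1.

**Step 3-1** ($|J|\le\theta r$). Divide each $Q_i$ with $i\in J$ into $O(\Delta^{\theta^2})$ parts of size at most $\Delta^{s-\theta^2}$, and fix the part containing $v_i(\psi)$. This costs at most $\theta^3r+o(1)$. Decrease $s$ by $\theta^2$.

**Step 3-2** (some $i\in J$ is dense). The marked pairs have measure at least $\Delta^{-\theta^{-2}}$ in $Q_i\times\Psi$. By (4.1) and (4.4), each of them satisfies
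$$\alpha_l(p)\beta_l(\psi)\le3\Delta^3\lambda(\psi)\quad\text{for all }l.$$
Lemma 3.2 gives a rectangle on which all these inequalities hold and whose marked pairs have measure at least $\Delta^{-2\theta^{-2}-o(1)}$.

On this rectangle consider
$$M(p,\psi):=\Delta^3\langle\psi,p\rangle/\lambda(\psi).$$
This matrix has rank at most $r$, and it is at most $1$ on marked pairs. By (4.1), its entries lie in $[0,3(r+1)\Delta^6]$.

Lemma 3.3 now gives a rectangle $U\times W$ on which the root mean square of $M$ is at most $23$. Its measure in $Q_i\times\Psi$ is at least $\Delta^{-O(\theta^{-2}\sqrt r)}=\Delta^{-O(\theta^2r)}$. For at least half of $W$, the root mean square of $M(\cdot,\psi)$ over $U$ is at most $33$. Keep these vectors, at cost $O(\theta^2r)$.

Since $|U|\ge\Delta^{s-O(\theta^2r)}$, Lemma 4.2 gives a new $E$ that satisfies (4.2) and
$$\operatorname{dist}(\psi,E)\le33\sqrt{2r}\,\Delta^{-1}\lambda(\psi)\le\lambda(\psi)/3.$$
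Lower $e$ to $\lambda/3$. By (4.3), all $n_i(\psi)$ are now less than $\Delta^{s-\theta}$. Apply Lemma 4.3 with $\kappa=\theta$ and the empty index set, and decrease $s$ by $\theta$.

**Step 3-3** ($|J|>\theta r$ and no index is dense). The vectors $(\psi-\psi_E)/e(\psi)$ lie in the unit ball. At cost at most $7r+o(1)$, we may assume that they all lie within $\Delta^{-7}$ of one vector $u$.

Replace $E$ by $E+\mathbb Ru$ and $e$ by $\Delta^{-7}e$, and leave $s$ unchanged. By (4.4), the new $e$ satisfies $3e\le\Delta^{-3}\lambda$. Hence
$$n_i(\psi)<\Delta^{s-\theta^{-2}}\qquad(i\in J,\ \psi\in\Psi).\tag{4.5}$$

### 4.3. The total cost

We first show that Step 3-3 is rare. The numbers $n_i(\psi)$ never increase. Suppose that $i\in J$ in an execution of Step 3-3 at value $s$. By (4.5), the index $i$ can belong to $I$ at a later value $s'$ only if
$$s'<s-\theta^{-2}+\theta^2\le s-\tfrac12\theta^{-2}.$$
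So each index takes part in at most $1+2\theta^2(r+1)$ executions. Each execution involves more than $\theta r$ of the $r-1$ indices. It follows that $b=O(\theta r)$ throughout.

Every other round decreases $s$ by at least $\theta^2$. The procedure therefore stops after a number of rounds bounded in terms of $r$, and all the $o(1)$ costs add up to $o(1)$.

By (4.2), we always have $\dim E\le r-s+O(\theta r)$. Including Steps 1 and 2, the costs of the rounds are bounded as follows.

| Last step of the round | Decrease of $s$ | Cost, up to $o(1)$ |
|---|---|---|
| 3-1 | $\theta^2$ | $\theta^2\big(\frac{r-s}2+O(\theta r)\big)$ |
| 3-2 | $\theta$ | $\theta\big(\frac{r-s}2+O(\theta r)\big)$ |
| 3-3 | $0$ | $O(r)$ |

The total cost is thus at most
$$\int_0^\sigma\frac{r+1-s}{2}\,ds+O(\theta r^2)=\frac{\sigma(2r-\sigma)}4+O(r^{15/8}).$$
When the procedure stops, every list has at most $\Delta^2$ points. Since $\psi$ is determined by its zero set, at most $\Delta^{2r}$ vectors remain. This proves Theorem 4.1. □

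## 5. UPPER BOUNDS

If $\Delta\ge A$, then (H) gives $|Q|\le\Delta^{r+1}$. Theorem 4.1 then applies with $\sigma=r+1$, and the exponent is at most $r^2/4+C_0r^{15/8}$.

*Proof of Theorem 2.1 (i).* Take $w$ as the origin of $\mathbb R^{n+1}$, and put $\varepsilon:=\tau/B^2$.

When Step 3 of Algorithm IOA is reached, we have $\phi(w)<0$, $\phi(z_k)=0$ and $\phi(y_k)>\tau$. The Lipschitz bound gives $y_k=(1+\rho_k)z_k$ with $\rho_k\ge\varepsilon$. The cut is valid on $D$ and strict at $w$. It can therefore be written as $\langle a_k,y\rangle\le1$, with $\langle a_k,z_k\rangle=1$ and $\|a_k\|\le B$.

For $i<k$, the point $y_k$ satisfies the $i$th cut, so $\langle a_i,z_k\rangle\le1/(1+\varepsilon)\le1-\varepsilon/2$. Also $\langle a_k,z_i\rangle\le1$. Therefore
$$\langle a_k-a_i,z_k-z_i\rangle\ge\varepsilon/2.\tag{5.1}$$

Put $\Delta:=7B/\sqrt\varepsilon$. Let $\Pi$ be the orthogonal projection onto a subspace of dimension at most $j$, and consider the cuts with $\|a_k-\Pi a_k\|\le\varepsilon/(16B)$. For any two of them, (5.1) gives $\langle\Pi(a_k-a_i),\Pi(z_k-z_i)\rangle\ge\varepsilon/4$.

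Since $\|u+v\|^2\ge4\langle u,v\rangle$, the corresponding points $\Pi(a_k+z_k)$ are $\sqrt\varepsilon$-separated. They lie in a ball of radius $2B$, so there are at most $(1+4B/\sqrt\varepsilon)^j\le\Delta^j$ such cuts. In particular, the algorithm makes at most $\Delta^{n+1}$ cuts.

Now fix $k$, and write all inequalities of $P_k$, including those of $P_1$, as $\langle a,y\rangle\le1$ with $\|a\|\le B$. A sufficiently small generic perturbation $a\mapsto a'$ does not decrease the number of vertices, and it leaves exactly $n+1$ active inequalities at each vertex. Put $r:=n+2$ and
$$Q:=\{(1,-a')/(2B)\},\qquad\Psi:=\{(1,y):y\text{ is a vertex of the perturbed polytope}\}.$$

Suppose a point of $Q$ lies within $\Delta^{-2}$ of a $j$-dimensional subspace $L$. Then its vector $a$ lies within $3B\Delta^{-2}\le\varepsilon/(16B)$ of the projection of $L$ onto the last $n+1$ coordinates. Hence (H) holds with $A=B+1\le\Delta$.

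Theorem 4.1 gives $|V(P_k)|\le C\Delta^{r^2/4+C_0r^{15/8}}$. We sum over $k$ and substitute $\Delta=7B^2/\sqrt\tau$. □

*Proof of the upper bounds in Theorem 2.2.* Translate and scale the set $S$ so that it is $(1/\Delta)$-separated and lies in the unit ball. Put $r:=d+2$ and
$$Q:=\{\tfrac12(1,p,\|p\|^2):p\in S\}.$$
The circumsphere of a Delaunay $d$-simplex gives a linear functional that is nonnegative on $Q$ and vanishes exactly at the $r-1$ vertices of the simplex.

The set $Q$ is $1/(2\Delta)$-separated. For $\Delta\ge8$, its points within $\Delta^{-2}$ of a $j$-dimensional subspace have $1/(4\Delta)$-separated projections onto it. There are at most $(9\Delta)^j$ of them, so (H) holds with $A=9^r$. Theorem 4.1 gives both bounds. □

## 6. LOWER BOUNDS

The following construction is in the spirit of the deformed products of Amenta and Ziegler [1].

**Lemma 6.1.** *Let $d\ge4$ and $0<\sigma\le d$. Put $k:=\lfloor d/2\rfloor-1$ and*
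$$\chi:=\sum_{i=1}^k\min\{\sigma,\,d-2i-1\}.$$
*For all small $\delta$, the unit sphere of $\mathbb R^d$ contains a $\delta$-separated set $S$ of at most $\delta^{-\sigma}$ points whose convex hull is a simplicial $d$-polytope with at least $c\,\delta^{-\chi}$ faces. Here $c>0$ is independent of $\delta$.*

*Proof.* Let $e_0,\dots,e_{d-1}$ be the standard basis. For $1\le i\le k$, choose $2\delta$-separated unit vectors $z_{i,1},\dots,z_{i,N_i}$ in the span of $e_{2i},\dots,e_{d-1}$ such that
$$\xi_{i,t}:=\langle z_{i,t},e_{2i}\rangle\ge1/2.$$
With a small constant $c_1\le1/k$, we can take $N_i=\lfloor c_1\delta^{-\min\{\sigma,d-2i-1\}}\rfloor$. Vectors with different $i$ are at distance at least $1/2$. For $\eta>0$ put
$$p_{i,t}:=z_{i,t}+\xi_{i,t}\big(\eta^2t^2e_{2i-2}+\eta t\,e_{2i-1}\big).$$

Apply the linear map $e_l\mapsto\eta^le_l$, and divide the image of $p_{i,t}$ by $\xi_{i,t}\eta^{2i}$. Neither operation changes the face structure of the cone generated by these vectors. As $\eta\to0$, the resulting vectors tend to
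$$\gamma_i(t):=t^2e_{2i-2}+te_{2i-1}+e_{2i}.$$

Given integers $1\le t_i<N_i$, define a vector $u$ by
$$u_0:=1,\qquad u_{2i-1}:=-(2t_i+1)u_{2i-2},\qquad u_{2i}:=t_i(t_i+1)u_{2i-2},$$
with its other coordinates equal to zero. Then
$$\langle u,\gamma_i(t)\rangle=u_{2i-2}(t-t_i)(t-t_i-1).$$
This vanishes for $t\in\{t_i,t_i+1\}$ and is positive for all other integers $t$. The $2k$ vectors on which it vanishes are linearly independent, as one sees by examining coordinates $2i-1$ and $2i$ for $i=k,\dots,1$.

Linear independence and strict inequalities survive small perturbations. So for small $\eta$, each choice of $(t_1,\dots,t_k)$ gives a linear functional that vanishes on the corresponding $2k$ points $p_{i,t}$ and is positive on all the others.

Normalize the $p_{i,t}$ and move them slightly into general position on the sphere. For small $\eta$ the resulting set is $\delta$-separated, and its convex hull has at least $\prod_i(N_i-1)$ faces. □

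For $\sigma=d$ we have $\chi=k(d-k-2)=\lfloor(d-2)^2/4\rfloor$. In general,
$$\chi\ge\frac12\int_0^d\min\{\sigma,t\}\,dt-O(d)=\frac{\sigma(2d-\sigma)}4-O(d).$$
Every proper face of a simplicial polytope belongs to every triangulation of its vertex set. Hence each triangulation of $S$ has at least $c'\delta^{-\chi}$ simplices of dimension $d$, with $c'>0$ independent of $\delta$.

*Proof of the lower bounds in Theorem 2.2.* Take $\delta=3/\Delta$ in Lemma 6.1, and perturb $S$ slightly off the sphere into general position. The spread is at most $\Delta$, and the face structure of the hull is unchanged. The preceding observation applies to the Delaunay triangulation. □

*Proof of Theorem 2.1 (ii).* Take $S$ from Lemma 6.1 with $d=\sigma=n$ and $\delta=2\sqrt\tau$. For very small generic numbers $\eta_p$, put
$$\ell_p(x):=2\langle p,x\rangle-1+\eta_p,\qquad f_0:=\max_{p\in S}\ell_p .$$
The vertices of the epigraph of $f_0$ correspond to the $n$-simplices of a regular triangulation of $S$. They tend to $(0,-1)$ as the $\eta_p$ tend to zero.

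Let $X:=[-2,2]^n$, with constraint functions $\pm x_i-2$. Put $\tilde t:=\max_Xf_0$ and $P_1:=X\times[-4\sqrt n-3,\tilde t\,]$. Let $Y$ be the finite set of all vertices of all polytopes obtained from $P_1$ by imposing some of the inequalities $t\ge\ell_p(x)$.

Choose $w$ with $\|w\|\le1/8$ so that, for every $y\in Y$ strictly below the graph of $f_0$, the segment $[w,y]$ crosses the graph at a point where $f_0$ is locally affine. This excludes only finitely many hyperplanes. By genericity, $f_0$ is also locally affine at the corners of $X$.

Let $f$ be the convolution of $f_0$ with a smooth, nonnegative, symmetric mollifier of small support. Then $f$ is smooth and convex, and $f_0\le f\le f_0+\tau/2$. Moreover, $f=f_0$ near the crossing points and the corners. Put $g:=f$. This instance is $B$-bounded with $B$ depending only on $n$.

We claim that every cut is one of the inequalities $t\ge\ell_p(x)$. If this holds before iteration $k$, then $y_k\in Y$. If Step 3 is reached, then $f(x_k)-t_k>\tau$, so $y_k$ lies strictly below the graph of $f_0$. Hence $z_k$ is one of the chosen crossing points, and the new cut has the claimed form.

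Since $g=f$, we have $\omega=0$, and either stopping test gives $t_k-f(x_k)\ge-\tau$. The function $t-f(x)$ is concave, so $t\ge f(x)-\tau$ on the whole of the last polytope.

Suppose that the cut belonging to some $p\in S$ were missing. For $q\ne p$ we have
$$\ell_q(p)=1-\|p-q\|^2+\eta_q<1-2\tau.$$
The point $(p,1-2\tau)$ would then lie in the last polytope. This is impossible, because $f(p)\ge1+\eta_p>1-\tau$.

All cuts are therefore present. The last polytope has every vertex of the epigraph of $f_0$ among its vertices, and there are at least $c\,\tau^{-\lfloor(n-2)^2/4\rfloor/2}$ of these. □

## 7. CONCLUSIONS

On $B$-bounded instances with $B$ fixed and sufficiently large, the worst-case exponent of $1/\tau$ for the vertex sets of Algorithm IOA is $(1/8+o(1))n^2$. The upper bound uses only that each cut is made toward a point of $P_k$ with $\phi>\tau$, so it holds for every rule that selects such a point. For Delaunay triangulations, the worst-case exponent of the spread is $(1/4+o(1))d^2$.

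We have not determined the exact exponent in any fixed dimension. Because of the term $C_0d^{15/8}$, our upper bounds improve on the Upper Bound Theorem only when the dimension is large. Whether this term can be reduced to $O(d)$, which would match the lower bounds to that order, remains open.
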